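\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}

\def\Eb{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Lb{{\mathbb L}}
\def\Gc{{\mathcal G}}
\def\Ik{{\mathfrak I}}
\def\ES{{\rm ES}}
\def\ESh{\widehat{\rm ES}}
\def\1{{\mathbf 1}}
\newcommand{\itv}[1]{[\![#1]\!]}

\title{Expected Shortfall by elimination of scenarios:\\ a short proof, and a correction, of the error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouchard, Reghai and Virrion estimate the historical Expected Shortfall by a Monte Carlo scheme that discards scenarios in several steps, and they bound its $\Lb^p$-error by means of pairwise inversion probabilities. We give a short proof of bounds of this type, in which every wrong elimination is attributed to one scenario, the survivor with the smallest true loss. Their general inequality is recovered as stated when there is one selection step. With two selection steps it is false, as three scenarios and four coin tosses show, and no multiplicative constant repairs it. We prove two corrected forms, under no additional assumption. One of them yields their explicit bound for sub-gamma prices, for any number of steps and with the same constants. The argument also covers adaptive strategies.
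\end{abstract}

\section{Introduction}

Under the Basel rules for market risk \cite{Basel}, a bank revalues its book in $n_s$ historical scenarios and averages the $n_w$ largest losses, typically with $n_s=253$ and $n_w=6$. If the losses are labelled so that
\begin{equation}\label{eq:order}
\mu^1\ge\mu^2\ge\cdots\ge\mu^{n_s},
\end{equation}
the resulting Expected Shortfall is
\[
\ES:=\frac1{n_w}\sum_{i\le n_w}\mu^i .
\]
Each $\mu^i$ is an expectation that has to be simulated, and the user does not know the order \eqref{eq:order}.

The allocation of simulations to scenarios has been studied through nested Monte Carlo \cite{BDM,GJ} and through metamodels \cite{LS}. Bouchard, Reghai and Virrion \cite{BRV} use a scheme with $L$ steps. Each of the first $L-1$ steps refines the estimates and discards the scenarios with the smallest estimated losses, and the last step prices the $n_w$ survivors. Their main result is a general $\Lb^p$-bound \cite[Proposition 2.2]{BRV}, together with its explicit form for sub-gamma prices \cite[Corollary 2.3]{BRV}.\footnote{Statements and numbering refer to the arXiv version of May 2020. We make no claim about later revisions.} We know of no other proof than theirs. It builds by induction, at each step, an injection from the wrongly discarded scenarios to the wrongly retained ones, estimates the steps separately, and maximizes over subsets that may contain the images.

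We replace this construction by one observation and one union bound. When one of the $n_w$ worst scenarios is discarded, the survivor with the largest index has overtaken it, and no scenario selected in the end has a smaller loss than this survivor. This gives the following results.
\begin{itemize}
\item Proposition 2.2 of \cite{BRV} holds as stated for $L=2$. It cannot be proved as stated in general, because it fails for $L=3$ and every $p\ge1$. It becomes true for all $L$ after either of two changes in its first term, see Proposition \ref{prop:main}.
\item The bound of \cite[Corollary 2.3]{BRV} holds for all $L$, with unchanged constants. For $p>2$, Bernstein's condition must be imposed on the prices as well as on their differences. The proof in \cite{BRV} uses this too, and it cannot be omitted, see Remark \ref{rem:hyp}.
\item The bound for adaptive strategies \cite[Proposition 3.1]{BRV} holds in a slightly stronger form, once ties are accounted for.
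\end{itemize}

The ingredients are classical. That a scenario of low true rank must be among the survivors is the pigeonhole argument used by Audibert, Bubeck and Munos \cite{ABM} to bound the probability that Successive Rejects misses the best arm of a bandit. See \cite{KK,SNT} for other elimination schedules. Here the same survivor also controls the size of the error, for any $n_w$. Making a Chernoff bound uniform in time by Ville's inequality \cite{Ville} is standard, see \cite{HRMS}, and \cite{NSS} for a recent use in an elimination algorithm. The splitting into a selection error and a Monte Carlo error, and the general estimate of the latter, are taken from \cite{BRV}.

Section \ref{sec:det} treats deterministic strategies and Section \ref{sec:ad} adaptive ones. The counterexample is in Section \ref{sec:ex}.

\section{Deterministic allocation of the simulations}\label{sec:det}

\subsection{The algorithm}

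Fix $p\ge1$ and $1\le n_w<n_s$, and write $\|\cdot\|_p$ for the norm of $\Lb^p$. Let $(P_j)_{j\ge1}$ be independent copies of a vector $P=(P^i)_{i\le n_s}\in\Lb^p$ whose means $\mu^i:=\Eb[P^i]$ satisfy \eqref{eq:order}. The components of $P$ may depend on each other in any way. A strategy consists of $L\ge2$ and of integers
\[
n_s=q_0\ge q_1\ge\cdots\ge q_{L-1}=n_w,\qquad 1\le N_1\le\cdots\le N_L .
\]
We set $\delta q_\ell:=q_{\ell-1}-q_\ell$, $\delta N_L:=N_L-N_{L-1}$ and
\[
\hat\mu^i_\ell:=\frac1{N_\ell}\sum_{j\le N_\ell}P^i_j,\qquad
\delta\hat\mu^i_L:=\frac1{\delta N_L}\sum_{N_{L-1}<j\le N_L}P^i_j .
\]
Terms with a factor $\delta N_L/N_L$ are omitted if $\delta N_L=0$.

Start from $\Ik_0:=\itv{1,n_s}$. Step $\ell\le L-1$ ranks the indexes $i\in\Ik_{\ell-1}$ by decreasing $\hat\mu^i_\ell$, the smaller index coming first in case of a tie, and keeps the set $\Ik_\ell$ of the first $q_\ell$. Step $L$ returns
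\[
\ESh:=\frac1{n_w}\sum_{i\in\Ik_{L-1}}\hat\mu^i_L .
\]

\subsection{General bound on the $\Lb^p$ error}

The Monte Carlo error is measured by
\begin{equation}\label{eq:M}
M_p:=\frac1{n_w}\frac{\delta N_L}{N_L}\max_{\substack{A\subset\itv{1,n_s}\\|A|=n_w}}\sum_{i\in A}\|\delta\hat\mu^i_L-\mu^i\|_p
+\frac1{n_w}\frac{N_{L-1}}{N_L}\sum_{i\le n_s}\|\hat\mu^i_{L-1}-\mu^i\|_p .
\end{equation}
In this notation, \cite[Proposition 2.2]{BRV} asserts that
\begin{equation}\label{eq:claim}\tag{$\star$}
\|\ES-\ESh\|_p\le\sum_{\ell=1}^{L-1}(\delta q_\ell)^{\frac1p}\max_{i\le n_w,\,k>q_\ell}(\mu^i-\mu^k)\,\Pb[\hat\mu^k_\ell>\hat\mu^i_\ell]^{\frac1p}+M_p .
\end{equation}
We shall use the event of an inversion at step $\ell$ \emph{or at a later selection step},
\[
E^{ik}_\ell:=\bigcup_{r=\ell}^{L-1}\{\hat\mu^k_r>\hat\mu^i_r\}.
\]

\begin{proposition}\label{prop:main}
We have $\|\ES-\ESh\|_p\le S_p+M_p$, where
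\begin{equation}\label{eq:S}
S_p:=\Big(\frac1{n_w}\sum_{i\le n_w}\sum_{\ell=1}^{L-1}\ \sum_{q_\ell<k\le q_{\ell-1}}(\mu^i-\mu^k)^p\,\Pb[E^{ik}_\ell]\Big)^{\frac1p}
\end{equation}
satisfies both
\begin{align}
S_p&\le\sum_{\ell=1}^{L-1}(\delta q_\ell)^{\frac1p}\max_{i\le n_w,\,k>q_\ell}(\mu^i-\mu^k)\,\Pb[E^{ik}_\ell]^{\frac1p},\label{eq:a}\\
S_p&\le\sum_{\ell=1}^{L-1}(n_s-q_\ell)^{\frac1p}\max_{i\le n_w,\,k>q_\ell}(\mu^i-\mu^k)\,\Pb[\hat\mu^k_\ell>\hat\mu^i_\ell]^{\frac1p}.\label{eq:b}
\end{align}
\end{proposition}

The form \eqref{eq:a} keeps the coefficients of \eqref{eq:claim}, and the form \eqref{eq:b} keeps its probabilities. For $L=2$, each of them gives exactly \eqref{eq:claim}. In \eqref{eq:S}, every pair $i\le n_w<k$ appears only once, because the blocks $\itv{q_\ell+1,q_{\ell-1}}$ partition $\itv{n_w+1,n_s}$.

\begin{proof}[Proof of Proposition \ref{prop:main}]
Write $\Ik:=\Ik_{L-1}$ and
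\begin{equation}\label{eq:split}
\ES-\ESh=D-\frac1{n_w}\sum_{i\in\Ik}(\hat\mu^i_L-\mu^i),\qquad D:=\ES-\frac1{n_w}\sum_{i\in\Ik}\mu^i\ge0 .
\end{equation}

\emph{1. Selection error.} For $i\le n_w$, let $d_i:=(\mu^i-\mu^{\max\Ik})\1_{\{i\notin\Ik\}}\ge0$. The sets $\itv{1,n_w}\setminus\Ik$ and $\Ik\setminus\itv{1,n_w}$ have the same size, so $D\le\frac1{n_w}\sum_i d_i$. By convexity, $D^p\le\frac1{n_w}\sum_i d_i^p$.

Suppose that $i\le n_w$ is discarded at step $r$, and let $k:=\max\Ik_r$. Then
\begin{equation}\label{eq:key}
k>q_r,\qquad \hat\mu^k_r>\hat\mu^i_r,\qquad d_i\le\mu^i-\mu^k .
\end{equation}
The first inequality holds because $\Ik_r$ has $q_r$ elements and misses $i\le q_r$, the second because $k>i$ was ranked before $i$, and the third because $\Ik\subset\Ik_r$. Since $k>q_r$, the block $\itv{q_\ell+1,q_{\ell-1}}$ that contains $k$ has $\ell\le r$, so $E^{ik}_\ell$ occurs. Thus, whether or not $i$ is discarded,
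\[
d_i^p\le\sum_{\ell=1}^{L-1}\ \sum_{q_\ell<k\le q_{\ell-1}}(\mu^i-\mu^k)^p\,\1_{E^{ik}_\ell}.
\]
Taking expectations gives $\|D\|_p\le S_p$.

\emph{2. Monte Carlo error.} In \eqref{eq:split}, substitute
\[
\hat\mu^i_L-\mu^i=\frac{\delta N_L}{N_L}(\delta\hat\mu^i_L-\mu^i)+\frac{N_{L-1}}{N_L}(\hat\mu^i_{L-1}-\mu^i).
\]
For the first part, condition on $\Ik$, which is independent of $\delta\hat\mu_L$. For the second, take absolute values and extend the sum to all $i\le n_s$. Minkowski's inequality then gives the two terms of $M_p$.

\emph{3. The two forms.} The $\ell$-th block has $\delta q_\ell$ elements and $x\mapsto x^{1/p}$ is subadditive, whence \eqref{eq:a}. For \eqref{eq:b}, first insert $\Pb[E^{ik}_\ell]\le\sum_{r=\ell}^{L-1}\Pb[\hat\mu^k_r>\hat\mu^i_r]$ in \eqref{eq:S}. A given $r$ then appears once with each of the $n_s-q_r$ indexes $k>q_r$, and we conclude in the same way.
\end{proof}

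\subsection{Explicit bound for sub-gamma prices}

The later steps included in $E^{ik}_\ell$ cost nothing in Bernstein's inequality, so that \eqref{eq:a} leads to the explicit bound of \cite{BRV}. Say that a centered variable $X$ with variance $\sigma^2$ satisfies \emph{Bernstein's condition} with constant $c\ge0$ if $\Eb[|X|^m]\le\frac{m!}2c^{m-2}\sigma^2$ for all integers $m\ge3$. Expanding the exponential, as in \cite[Theorem 2.10]{BLM}, we then have
\begin{equation}\label{eq:mgf}
\Eb[e^{\lambda X}]\le1+\frac{\lambda^2\sigma^2}2\sum_{m\ge0}(c|\lambda|)^m\le\exp\Big(\frac{\lambda^2\sigma^2}{2(1-c|\lambda|)}\Big)\quad\mbox{for }c|\lambda|<1 .
\end{equation}

\begin{assumption}\label{hyp}
The variables $(P^i-\mu^i)-(P^k-\mu^k)$, $i,k\le n_s$, satisfy Bernstein's condition with a common constant $c$. If $p>2$, so do the variables $P^i-\mu^i$, $i\le n_s$.
\end{assumption}

Let $\sigma_i^2:={\rm Var}[P^i]$, $\sigma_{ik}^2:={\rm Var}[P^i-P^k]$ and
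\[
\varepsilon_i(n):=\Big(2^{p-1}\Gamma\big(\tfrac p2\big)\frac{p\,\sigma_i^p}{n^{p/2}}+4^p\,\Gamma(p)\frac{p\,c^p}{n^p}\Big)^{\frac1p}.
\]

\begin{corollary}\label{cor}
Under Assumption \ref{hyp}, $\|\ES-\ESh\|_p\le{\rm F}_p(q,N)$, where\footnote{A term whose exponent has a zero denominator is read as $0$.}
\begin{align*}
{\rm F}_p(q,N):={}&\sum_{\ell=1}^{L-1}(\delta q_\ell)^{\frac1p}\max_{i\le n_w,\,k>q_\ell}(\mu^i-\mu^k)\exp\Big(-\frac{N_\ell(\mu^i-\mu^k)^2}{2p(\sigma_{ik}^2+c(\mu^i-\mu^k))}\Big)\\
&+\frac1{n_w}\frac{\delta N_L}{N_L}\max_{|A|=n_w}\sum_{i\in A}\varepsilon_i(\delta N_L)+\frac1{n_w}\frac{N_{L-1}}{N_L}\sum_{i\le n_s}\varepsilon_i(N_{L-1}).
\end{align*}
\end{corollary}

This is the function ${\rm F}_p$ of \cite[Corollary 2.3]{BRV}. There, $\varepsilon_i$ comes from integrating a two-sided tail bound in which a factor $2$ is missing. Step 2 below shows that the constants are nevertheless valid.

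\begin{proof}[Proof of Corollary \ref{cor}]
\emph{1. Inversions.} Fix $i\le n_w<k$ and let $\Delta:=\mu^i-\mu^k$. We may assume that $\Delta>0$ and $\sigma_{ik}>0$, since otherwise the pair contributes $0$ to \eqref{eq:a}. Set
\[
\lambda:=\frac{\Delta}{\sigma_{ik}^2+c\Delta},\qquad W_n:=\exp\Big(\lambda\sum_{j\le n}(P^k_j-P^i_j)\Big).
\]
By \eqref{eq:mgf}, $\Eb[W_1]\le e^{-\lambda\Delta+\lambda\Delta/2}\le1$, so $W$ is a nonnegative supermartingale. Ville's inequality \cite{Ville} states that any such process satisfies $\Pb[\sup_{n\ge n_0}W_n\ge1]\le\Eb[W_{n_0}]$. Hence
\[
\Pb[E^{ik}_\ell]\le\Pb\Big[\sup_{n\ge N_\ell}W_n\ge1\Big]\le e^{-N_\ell\lambda\Delta/2},
\]
and \eqref{eq:a} gives the first term of ${\rm F}_p$.

\emph{2. Moments.} Let $T:=\sum_{j\le n}(P^i_j-\mu^i)$. In view of \eqref{eq:M}, it remains to show that $\|T/n\|_p\le\varepsilon_i(n)$, that is,
\[
\Eb[|T|^p]\le\Gamma\big(\tfrac p2+1\big)(2\sigma_i\sqrt n)^p+\Gamma(p+1)(4c)^p .
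\]
For $p\le2$, this follows from $\|T\|_p\le\sigma_i\sqrt n$ and $2^{p-1}p\,\Gamma(p/2)\ge1$. The case $\sigma_i=0$ is trivial. Otherwise, take $b:=\max\{\sigma_i\sqrt{2en/p},\,4c\}$ and $\lambda:=4/(3b)$. Then $c\lambda\le\frac13$, and \eqref{eq:mgf} gives $\Eb[e^{\pm\lambda T}]\le e^{2p/(3e)}\le e^{p/4}$. Since $|y|^p\le(p/e)^p(e^y+e^{-y})$ and $\frac34e^{1/4}\le1$,
\[
\Eb[|T|^p]\le2\Big(\frac{p\,e^{1/4}}{e\lambda}\Big)^p\le2\Big(\frac{pb}e\Big)^p
=\max\Big\{2\Big(\frac p{2e}\Big)^{\frac p2}(2\sigma_i\sqrt n)^p,\ 2\Big(\frac pe\Big)^p(4c)^p\Big\}.
\]
We conclude by Stirling's bound $\Gamma(x+1)\ge\sqrt{2\pi x}\,(x/e)^x\ge2(x/e)^x$ for $x\ge1$.
\end{proof}

\begin{remark}\label{rem:hyp}
Assumption 1 of \cite{BRV} mentions only the differences, although the surrounding text takes the prices to be sub-gamma and the proof applies Bernstein's inequality to them. For $p>2$, a condition on the differences is not enough. Take $P^i=\mu^i+X$ for all $i$, with $X$ bounded, centered and of variance $1$. The centered differences vanish and ${\rm F}_p$ does not depend on the law of $X$. But $\ESh-\ES$ is the mean of $N_L$ copies of $X$. By the conditional Jensen inequality its norm is at least $\|X\|_p/N_L$, which can be arbitrarily large.
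\end{remark}

\begin{remark}
Assumption \ref{hyp} was used only through \eqref{eq:mgf}. Corollary \ref{cor} therefore holds with $c=0$ when $P$ is Gaussian.
\end{remark}

\section{Adaptive allocation of the simulations}\label{sec:ad}

In \cite[Section 3]{BRV}, the mean and covariance of $P$ form a random parameter $\tilde\theta=(\tilde\mu,\tilde\Sigma)$, and $(q_\ell,N_\ell)$ is chosen in view of the first $\ell-1$ steps. The target $\widetilde\ES$ is the average of the $n_w$ largest components of $\tilde\mu$. Let $\Gc_{\ell-1}$ be the $\sigma$-field generated by $\tilde\theta$ and the first $\ell-1$ steps. We only need $\tilde\mu$, $\Ik_{\ell-1}$ and $q_\ell$ to be $\Gc_{\ell-1}$-measurable.

Call \emph{true order} the order of the scenarios by decreasing $\tilde\mu^i$, with ties broken by index. Let $A_\ell$ consist of the first $n_w$ elements of $\Ik_{\ell-1}$ in this order, and $B_\ell$ of the last $\delta q_\ell$. Let $R^{ik}_\ell$ be the event that step $\ell$ ranks $k$ before $i$, meaning that $\hat\mu^k_\ell>\hat\mu^i_\ell$, or that $\hat\mu^k_\ell=\hat\mu^i_\ell$ and $k<i$.

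\begin{proposition}\label{prop:ad}
With $\max_\emptyset:=0$,
\begin{align*}
\|\widetilde\ES-\ESh\|_p\le{}&\frac1{n_w}\Big\|\sum_{i\in\Ik_{L-1}}(\hat\mu^i_L-\tilde\mu^i)\Big\|_p\\
&+\Big(\sum_{\ell=1}^{L-1}\Eb\Big[\delta q_\ell\max_{(i,k)\in A_\ell\times B_\ell}(\tilde\mu^i-\tilde\mu^k)^p\,\Pb[R^{ik}_\ell\,|\,\Gc_{\ell-1}]\Big]\Big)^{\frac1p}.
\end{align*}
\end{proposition}

Moving the power $1/p$ inside the sum gives \cite[Proposition 3.1]{BRV}, with $R^{ik}_\ell$ in place of $\{\hat\mu^k_\ell>\hat\mu^i_\ell\}$. This makes no difference if ties have probability zero, or if the labels follow the true order.\footnote{In other cases ties must be counted. If $n_s=2$, $n_w=1$, $L=2$, $P^1$ is uniform on $\{0,1\}$ and $P^2=1$, then scenario $1$ is wrongly selected with probability $2^{-N_1}$, although $\hat\mu^1_1>\hat\mu^2_1$ never occurs.}

\begin{proof}
We use \eqref{eq:split} and \eqref{eq:key} path by path, with $\tilde\mu$ and the true order. Suppose that $i$, one of the $n_w$ worst scenarios, is discarded at step $\ell$. Then $i\in A_\ell$. The last element $k$ of $\Ik_\ell$ in the true order comes after $i$ and after the $q_\ell-1$ other elements of $\Ik_\ell$, so $k\in B_\ell$. As $k$ was kept, $R^{ik}_\ell$ occurs, and $d_i\le\tilde\mu^i-\tilde\mu^k$ as before. Hence
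\[
D^p\le\frac1{n_w}\sum_{\ell=1}^{L-1}\ \sum_{(i,k)\in A_\ell\times B_\ell}(\tilde\mu^i-\tilde\mu^k)^p\,\1_{R^{ik}_\ell}.
\]
The set $A_\ell\times B_\ell$ is $\Gc_{\ell-1}$-measurable and has $n_w\delta q_\ell$ elements. Conditioning the $\ell$-th term on $\Gc_{\ell-1}$ gives the result.
\end{proof}

\section{A counterexample with two selection steps}\label{sec:ex}

The third inequality in the last display of the proof of \cite[Proposition 2.2]{BRV} treats the $\delta q_\ell$ candidates for overtaking $i$, our set $B_\ell$, as a deterministic set. For $\ell\ge2$, this set depends on simulations that also enter $\hat\mu_\ell$. The following example shows that the statement itself is affected.

\begin{proposition}\label{prop:ex}
For every $p\ge1$ and $C\ge1$, there is an instance with $L=3$, $n_w=1$ and prices in $[0,1]$ for which the left-hand side of \eqref{eq:claim} exceeds $C$ times its right-hand side.
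\end{proposition}

\begin{proof}
Given integers $m\ge2$ and $n\ge3$, take $(q_0,q_1,q_2)=(m+1,2,1)$ and $(N_1,N_2)=(n,n+1)$. With $U$ uniform on $\itv{2,m+1}$, set
\[
P^1:=1-\frac1n,\qquad P^k:=\1_{\{U=k\}}\quad\mbox{for }2\le k\le m+1 .
\]
All the gaps $\mu^1-\mu^k$ equal $\Delta:=1-\frac1n-\frac1m>0$. We have $\hat\mu^k_1>\hat\mu^1_1$ exactly when the first $n$ draws of $U$ all equal $k$, which has probability $m^{-n}$. The event $H_k:=\{\hat\mu^k_2>\hat\mu^1_2\}$ occurs exactly when at least $n$ of the first $n+1$ draws equal $k$, which has probability
\[
\beta:=\big(1+(n+1)(m-1)\big)\,m^{-n-1}.
\]
On $H_k$, we have $\hat\mu^k_1\ge\hat\mu^1_1=1-\frac1n>\frac1n$, while all the other estimates of step $1$ are at most $\frac1n$. Thus $\Ik_1=\{1,k\}$, $\Ik_2=\{k\}$ and $D=\Delta$. The $m$ events $H_k$ are therefore disjoint, and $D=0$ outside their union.

As $N_3\to\infty$, we have $M_p\to0$. By \eqref{eq:split}, the left-hand side of \eqref{eq:claim} tends to $\|D\|_p=\Delta(m\beta)^{1/p}$. The right-hand side tends to
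\[
\Delta\big((m-1)m^{-n}\big)^{\frac1p}+\Delta\beta^{\frac1p}\le\Delta(m\beta)^{\frac1p}\Big((n+1)^{-\frac1p}+m^{-\frac1p}\Big).
\]
The last factor is less than $1/C$ when $m$ and $n$ are large.
\end{proof}

\begin{remark}
For $p=1$, $m=2$ and $n=3$, the selection depends on four tosses of a fair coin. The error tends to $10/96$, and the bound \eqref{eq:claim} to $7/96$. For any $p$, letting $n\to\infty$ with $m$ fixed also shows that the coefficient $(n_s-q_2)^{1/p}=m^{1/p}$ in \eqref{eq:b} cannot be lowered.
\end{remark}

\section{Conclusion}

The survivor with the smallest true loss controls the selection error, for deterministic and adaptive strategies alike. With several selection steps, the general bound of \cite{BRV} has to be corrected, for instance by counting later inversions as in \eqref{eq:a}, or more competitors as in \eqref{eq:b}. The first correction disappears under Bernstein's condition. The function ${\rm F}_p$, which \cite{BRV} minimizes in order to allocate the simulations, is thus a valid upper bound on the error.

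\end{document}
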